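# CVaR Optimization for Continuous-Time MDPs: Finite Threshold Policies and Their Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize the Conditional Value-at-Risk (CVaR) of the infinite-horizon discounted cost of a continuous-time Markov Decision Process (MDP) with finitely many states and actions. Costs accrue continuously. We assume that the process cannot go around a cycle of states at a single cost rate, which holds whenever different states have different cost rates. We prove that an exactly optimal policy is given by a finite table. The policy compares a running budget with finitely many thresholds, and it mixes two actions only while the budget rests at a threshold. One table serves all initial states and risk levels, and the value functions consist of finitely many analytic pieces. For each fixed MDP of this kind with rational data, the thresholds and the optimal CVaR at a rational risk level can be computed to $n$ bits in time polynomial in $n$. Examples show that mixing can be necessary and that, without the assumption, optimal policies may have to switch infinitely often in finite time.

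## 1. INTRODUCTION

A finite MDP with expected discounted costs is solved by a finite table of actions. For the CVaR of the total cost, optimal policies also use a real-valued memory [1]. Building on the risk-level equations of [2], Ding and Feinberg [5] sought a finite description of such policies. For a finite horizon, they attached actions to the slopes of piecewise linear value functions and updated the slope by $s\mapsto(s-c)/\beta$. For an infinite horizon they aimed at $\epsilon$-optimality.

Hau et al. [7] later showed that the risk-level equations do not in general give the optimal CVaR. The slope update, however, is also the budget update of [1], and two questions remain. Does an exactly optimal infinite-horizon policy have a finite description? Can it be computed to high accuracy? Methods that discretize the budget, such as [12], need work that grows as a power of $1/\epsilon$. In discrete time the value functions can be fractal even without control: fair coin costs with $\beta=1/3$ give a Cantor distribution.

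This paper answers both questions affirmatively in continuous time, under Assumption A below. Theorem 2.1 gives the finite description. Theorem 4.3 gives an algorithm that, for each fixed rational MDP, runs in time polynomial in $\log(1/\epsilon)$. We do not bound the number of thresholds, or the constant in the running time, in terms of the size of the MDP. Uniformization changes the law of the total cost, so these results make no claim about discrete time.

The closest earlier result is Miller's theorem [10] that a finite-horizon, risk-neutral, continuous-time MDP has an optimal policy with finitely many switches. Sussmann [15] bounded switches for piecewise analytic vector fields. Our problem differs in two ways. The budget can move in either direction, so the optimality equation has two branches and is not an initial value problem. The equation is also singular at every cost rate. Continuous-time CVaR was studied for finite-horizon semi-Markov models in [8] and for diffusions in [11]. To our knowledge, neither of our two theorems was known.

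For a bounded random variable $Z$ and a tail level $\alpha\in(0,1]$, we use the formula [13]
$$CVaR_\alpha(Z)=\min_{s\in\mathbb R}\{s+\alpha^{-1}E(Z-s)^+\}.\tag{1}$$
Every minimizer satisfies $P\{Z>s\}\le\alpha\le P\{Z\ge s\}$.

The MDP has a finite state set $\mathbb X$, finite action sets $A(x)$, jump rates $q(x'|x,a)\ge0$ for $x'\ne x$, and cost rates $c(x,a)$. There are no lump costs at jumps. As usual in continuous time, a policy selects a mixture $\mu_t$ of the actions in $A(x_t)$, as a Borel function of the past jumps and the elapsed time. Jump rates and cost rates are averaged under $\mu_t$. A policy is *nonrandomized* if it uses only single actions. We rescale time so that the discount rate is 1, and put
$$Z=\int_0^\infty e^{-t}c(x_t,\mu_t)\,dt .$$

For $s\in\mathbb R$, let $\Gamma(s)$ be the directed graph on $\mathbb X$ with an edge $x\to x'$ if $q(x'|x,a)>0$ for some $a$ with $c(x,a)=s$.

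**Assumption A.** No graph $\Gamma(s)$ has a directed cycle.

The assumption holds if no cost rate is shared by two states, and hence for almost every cost vector. It also holds if every jump changes the cost rate, as in a finite-buffer queue whose cost is a strictly increasing function of its length.

## 2. BUDGET-AUGMENTED STATE FORMULATION

Let $\underline c$ and $\bar c$ be the smallest and largest cost rates, and define $W(x,s)=\inf_\pi E_x^\pi(Z-s)^+$. This function is 1-Lipschitz in $s$. It vanishes for $s\ge\bar c$. It equals $v(x)-s$ for $s\le\underline c$, where $v$ is the optimal expected cost. By (1), the scaled optimal value is
$$\mathcal V(x,\alpha):=\alpha\inf_\pi CVaR_\alpha(Z;x,\pi)=\min_{s\in[\underline c,\bar c]}\{\alpha s+W(x,s)\}.\tag{2}$$
A minimizer $s$ is a slope of the concave function $\mathcal V(x,\cdot)$ at $\alpha$. We call it the initial *budget* and update it by
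$$\dot s_t=s_t-c(x_t,\mu_t).$$
Then $e^{-t}s_t\to s-Z$. For a function $U(x,s)$, with primes denoting derivatives in $s$, define the *slack* of action $a$ by
$$G_aU(x,s)=(s-c(x,a))U'(x,s)-U(x,s)+\sum_{x'\ne x}q(x'|x,a)\,(U(x',s)-U(x,s)).$$
For a mixture $\mu$, the slack $G_\mu U$ uses the averaged rates. Its derivative term is omitted when $c(x,\mu)=s$.

A *threshold rule* has finitely many breakpoints $\underline c=b_0<\dots<b_J=\bar c$, which include all cost rates. They divide $\mathbb R$ into open intervals $I_0,\dots,I_{J+1}$. When the budget is in $I_j$, the rule uses an action $\sigma_j(x)$. At a breakpoint $b$ it acts as follows.

1. If the action on the right of $b$ has cost rate less than $b$, it uses that action.
2. Otherwise, if the action on the left has cost rate greater than $b$, it uses that action.
3. Otherwise $(x,b)$ is a *rest point*, and it uses a prescribed mixture $\mu$ of at most two actions with $c(x,\mu)=b$.

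A budget that arrives at a breakpoint either continues in the same direction or rests. Thus a rule and an initial budget define a policy, which changes its action at most $J+1$ times between jumps.

**THEOREM 2.1.** *Let Assumption A hold.*

*(a) There is a threshold rule that attains $W(x,s)$ for all $x$ and $s$. For every $x$ and $\alpha\in(0,1]$, this rule, started from a minimizer in (2), minimizes $CVaR_\alpha(Z;x,\pi)$ over all policies. It can be chosen nonrandomized if the cost rates do not depend on the actions.*

*(b) On each interval $I_j$ of the rule, $W$ is real analytic and solves the linear system $G_{\sigma_j(x)}W(x,s)=0$, $x\in\mathbb X$. Each $\mathcal V(x,\cdot)$ is real analytic on $(0,1)$ outside a finite set.*

The proof is in Section 3. It starts from two standard facts. When $x$ is fixed, we write $w=W(x,\cdot)$, $c_a=c(x,a)$, and
$$\lambda_a=1+\sum_{x'\ne x}q(x'|x,a),\qquad g_a=\sum_{x'\ne x}q(x'|x,a)W(x',\cdot),\qquad n_a=\lambda_aw-g_a .$$
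Thus $G_aW=(s-c_a)w'-n_a$.

**LEMMA 2.2.** *(a) Wherever $w$ is differentiable, $\min_aG_aW(x,s)=0$. (b) If $\psi$ is $C^1$ and $w-\psi$ has a local minimum at $s$, then $(s-c_a)\psi'(s)\le n_a(s)$ for some $a$.*

*Proof.* Condition at the earlier of a time $\tau>0$ and the first jump. With $\Lambda_t=\int_0^t\lambda_{\mu_u}du$, this gives
$$w(s)=\inf_{\mu(\cdot)}\Big\{\int_0^\tau e^{-\Lambda_t}g_{\mu_t}(s_t)\,dt+e^{-\Lambda_\tau}w(s_\tau)\Big\}.\tag{3}$$
Nearly optimal continuations can be selected measurably from a countable grid of budgets, because each $E_x^\pi(Z-s)^+$ is 1-Lipschitz in $s$.

Let $\psi$ be differentiable at $s$ with $\psi(s)=w(s)$. With $\psi(s_\tau)$ in place of $w(s_\tau)$, the right side of (3) equals
$$w(s)+\tau\min_a\{(s-c_a)\psi'(s)-n_a(s)\}+o(\tau).$$
Taking $\psi=w$ proves (a). Taking $\psi\le w$ near $s$ proves (b). ∎

An *$\epsilon$-certificate* is a threshold rule together with a Lipschitz function $U$ that is $C^1$ on each $I_j$, has $U(x,s)-(-s)^+$ bounded, and satisfies the following conditions for all $x$:

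- (C1) $G_aU\ge-\epsilon$ on every $I_j$, for all $a$;
- (C2) $G_{\sigma_j(x)}U\le\epsilon$ on every $I_j$;
- (C3) $G_\mu U\le\epsilon$ at every rest point, for its prescribed mixture $\mu$.

**LEMMA 2.3.** *If $\pi$ is the rule of an $\epsilon$-certificate started from budget $s$, then*
$$U(x,s)-\epsilon\le W(x,s)\le E_x^\pi(Z-s)^+\le U(x,s)+\epsilon .$$

*Proof.* Dynkin's formula [4] reads
$$E\,e^{-T}U(x_T,s_T)=U(x,s)+E\int_0^Te^{-t}G_{\mu_t}U(x_t,s_t)\,dt .$$
The left side tends to $E(Z-s)^+$ by bounded convergence. The formula holds under the rule, which spends positive time at a breakpoint only when it rests. This proves the last inequality.

Mollifying $U$ at scale $\delta$ changes it by $O(\delta)$. Since $U'$ is bounded, the result is a smooth function whose slacks are all at least $-\epsilon-O(\delta)$. Apply the formula to this function under an arbitrary policy and let $\delta\to0$. This proves the first inequality. ∎

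## 3. VALUE FUNCTIONS: FINITELY MANY ANALYTIC PIECES

Fix $x$ and an open interval $I$ that contains no cost rate. On $I$ put
$$f_a=\frac{n_a}{s-c_a},\qquad F^+=\max\{f_a:c_a<s\},\qquad F^-=\min\{f_a:c_a>s\},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The branch $F^+$ belongs to the actions that raise the budget, and $F^-$ to those that lower it. By Lemma 2.2(a), wherever $w$ is differentiable,
$$F^+\le w'\le F^-\quad\text{and}\quad w'\in\{F^+,F^-\}.\tag{4}$$
By continuity, $F^+\le F^-$ on all of $I$. The next two lemmas limit the oscillation of $w$.

**LEMMA 3.1.** *If $F^+<F^-$ on a bounded interval $I$, there is a point $z$ in its closure such that $w'=F^-$ to the left of $z$ and $w'=F^+$ to the right of $z$.*

*Proof.* Otherwise there are $s_1<s_2$ with $w'(s_1)=F^+(s_1)$ and $w'(s_2)=F^-(s_2)$. Let $\psi'=(F^++F^-)/2$. Then $w-\psi$ has a negative derivative at $s_1$ and a positive derivative at $s_2$, so it has a local minimum between them. But $(s-c_a)\psi'>n_a$ for every $a$, contrary to Lemma 2.2(b). ∎

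**LEMMA 3.2.** *Let $\psi\in C^1(I)$, and suppose that none of the functions $R_a=(s-c_a)\psi'-\lambda_a\psi+g_a$ has a zero in $I$. Then $w-\psi$ has at most two zeros in $I$.*

*Proof.* Put $d=w-\psi$. If $R_a<0$ for some $a$, then $(s-c_a)d'-\lambda_ad=G_aW-R_a>0$ almost everywhere. Hence $|s-c_a|^{-\lambda_a}d$ is strictly monotone, and $d$ has at most one zero.

Otherwise all $R_a$ are positive. At a local minimum of $d$, Lemma 2.2(b) gives $\lambda_ad\ge R_a>0$ for some $a$. Three zeros would produce a local minimum with $d\le0$. ∎

We now study $W$ to the right of a point $s_0$ and put $h=s-s_0$. The left side is treated by the reflection $(s,c)\mapsto(-s,-c)$, since only Lemma 2.2 and the Lipschitz property are used.

Let $\mathcal E$ be the linear span of the functions $h^\gamma(\log h)^k$, where $\gamma\in\mathbb R$ and $k=0,1,\dots$. Write $u\in\mathcal E_r$ if, for every $\rho<r$, there is $P\in\mathcal E$ with $u=P+O(h^\rho)$ as $h\downarrow0$. For a derivative, the estimate is required wherever it exists. Every nonzero element of $\mathcal E$ is asymptotic to its leading term, and $\mathcal E$ is closed under differentiation and integration. This gives the following rules.

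- (E1) $\mathcal E_r$ is a vector space, closed under maxima, minima, and multiplication by functions analytic at $s_0$. Also $h^j\mathcal E_r=\mathcal E_{r+j}$.
- (E2) If $u\in\mathcal E_r$ has zeros accumulating at $s_0$, then $u=O(h^\rho)$ for all $\rho<r$.
- (E3) If $u$ is Lipschitz and $u'\in\mathcal E_r$ with $r>0$, then $u\in\mathcal E_{r+1}$.
- (E4) If $u$ is Lipschitz and $hu'=\lambda u-g$ with $g\in\mathcal E_r$, then $u\in\mathcal E_r$. Indeed, integrate $(h^{-\lambda}u)'=-h^{-\lambda-1}g$, taking $\rho\ne\lambda$.
- (E5) If those of $F^+,F^-$ that are finite lie in $\mathcal E_r$, then $w'\in\mathcal E_r$. Indeed, if the zeros of $F^--F^+$ accumulate at $s_0$, use (E2) and (4). Otherwise Lemma 3.1 shows that $w'$ equals one branch near $s_0$.

**LEMMA 3.3.** *If $\Gamma(s_0)$ has no cycle, then $W(x,\cdot)\in\mathcal E_r$ for all $x$ and $r$.*

*Proof.* The Lipschitz property gives the claim for $r=1$. Assume it for some $r\ge1$ and all states. We prove it for $r+1$, treating each state after its successors in $\Gamma(s_0)$.

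Fix $x$. Call $a$ *singular* if $c_a=s_0$, and *regular* otherwise. For singular actions, the order of treatment gives $g_a\in\mathcal E_{r+1}$. For regular actions, $g_a,f_a\in\mathcal E_r$. Call $(a,e)$ a *critical pair* if $a$ is singular, and $e$ is either regular or singular with $\lambda_e\ne\lambda_a$.

*Case 1: for some critical pair, the zeros of $f_a-f_e$ accumulate at $s_0$.* At these zeros $w=H$, where
$$H=\frac{(s-c_e)g_a-hg_e}{(s-c_e)\lambda_a-h\lambda_e}.$$
If $e$ is regular, the denominator does not vanish at $s_0$. If $e$ is singular, the factor $h$ cancels. In both cases $H\in\mathcal E_{r+1}$.

Fix $\rho'\in(r,r+1)$ and $P\in\mathcal E$ with $H=P+O(h^{\rho'})$. For $\rho\in(r,\rho')$, consider the barriers $\psi_\pm=P\pm h^\rho$. For each action $i$, the function $R_i$ of Lemma 3.2 has the form
$$R_i=\begin{cases}P_i\pm(\rho-\lambda_i)h^\rho+O(h^{\rho'}),& i\text{ singular},\\ P_i\pm\rho(s_0-c_i)h^{\rho-1}+O(h^{\rho'-1}),& i\text{ regular},\end{cases}$$
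where $P_i\in\mathcal E$ does not depend on $\rho$. Choose $\rho$ different from every $\lambda_i$ and such that neither $\rho$ nor $\rho-1$ is an exponent in any $P_i$. This excludes finitely many values. The middle term is then not cancelled, so no $R_i$ has a zero near $s_0$.

By Lemma 3.2, both $w-\psi_+$ and $w-\psi_-$ have constant signs near $s_0$. At the zeros of $f_a-f_e$ close to $s_0$, we have $\psi_-<w<\psi_+$. Hence $|w-P|<h^\rho$ throughout a right neighborhood of $s_0$. Since $\rho$ can be arbitrarily close to $r+1$, we obtain $w\in\mathcal E_{r+1}$.

*Case 2: for every critical pair, $f_a-f_e$ has a constant nonzero sign near $s_0$.* Only regular actions enter $F^-$. If the singular actions can be omitted from $F^+$ near $s_0$, then (E5) and (E3) give $w\in\mathcal E_{r+1}$.

Otherwise, near $s_0$, the maximum $F^+$ is attained only by singular actions with one common value $\lambda_a=\lambda$, and $F^+<F^-$. By Lemma 3.1, near $s_0$ either $w'=F^-$, or
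$$hw'=\lambda w-\min\{g_a:a\text{ singular},\ \lambda_a=\lambda\}.$$
Then $w\in\mathcal E_{r+1}$ by (E3) or (E4), respectively. ∎

A selection $\sigma(x)\in A(x)$ turns the equations $G_{\sigma(x)}U(x,s)=0$ into a system
$$hU'=B(h)U\tag{5}$$
with $B$ analytic at $0$. If $\Gamma(s_0)$ has no cycle, then $B(0)$ is triangular after reordering the states, so its eigenvalues are real. By the theory of regular singular points [3, Chapter 4], the components of every solution are finite sums of terms $h^\gamma(\log h)^ku(h)$, with $\gamma$ real and $u$ analytic at $0$.

We call such sums *Frobenius functions*. All slacks of a solution of (5) are Frobenius functions too. A nonzero Frobenius function is asymptotic to a nonzero multiple of some $h^\gamma(\log h)^k$. In particular, it has no zeros near $0$, and it is not *flat*, where flat means $O(h^\rho)$ for every $\rho$.

**LEMMA 3.4.** *If $\Gamma(s_0)$ has no cycle, then on each side of $s_0$ there is a one-sided neighborhood on which $W$ solves (5) for a single selection $\sigma$.*

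*Proof.* By Lemma 3.3 and (E5), all slacks of $W$ belong to every $\mathcal E_r$. Let $A^*(x)$ consist of the actions whose slack has zeros accumulating at $s_0$. These slacks are flat by (E2). By Lemma 2.2(a), for almost every small $h$, some action in $A^*(x)$ has zero slack.

Choose $\sigma(x)\in A^*(x)$. Then $hW'=BW+\eta$ with $\eta$ flat. A fundamental matrix $Y$ of (5) and its inverse grow at most as powers of $1/h$. Therefore
$$D(h)=Y(h)\int_0^hY(t)^{-1}\eta(t)\,\frac{dt}{t}$$
and $D'$ are flat, and $U=W-D$ solves (5).

For every $a\in A^*(x)$, the slack $G_aU=G_aW-G_aD$ is a flat Frobenius function, so it is identically zero. Thus, for almost every small $h$, each state has an action with $G_aD=G_aW=0$. It follows that $h\|D'\|\le K\|D\|$ for a constant $K$. Gronwall's inequality gives $\|D(h)\|\le(h/t)^K\|D(t)\|$ for $0<t<h$. Letting $t\downarrow0$ yields $D=0$. ∎

*Proof of Theorem 2.1.* Apply Lemma 3.4 at every point of $[\underline c,\bar c]$ and use compactness. We obtain finitely many breakpoints, to which we add the cost rates, and selections $\sigma_j$ with zero slack on the bounded intervals. On the two unbounded intervals the slacks of $W$ are constant, so Lemma 2.2(a) provides such selections there too. On each interval $W$ solves a linear system with analytic coefficients, so it is analytic.

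We next choose the mixtures. Let $(x,b)$ be a rest point, with action $a$ on the right and $a'$ on the left, so that $c_{a'}\le b\le c_a$. We need $\mu$ with $c_\mu=b$ and $n_\mu(b)=0$. If $c_a=b$, then $n_a=(s-b)w'$ on the right. Hence $n_a(b)=0$, and we use $a$. The case $c_{a'}=b$ is the same. These are the only cases if the cost rates do not depend on the actions.

Suppose that $c_{a'}<b<c_a$. The limits $w'(b+)=f_a(b)$ and $w'(b-)=f_{a'}(b)$ exist. For every action $e$, the affine function $\ell_e(p)=(b-c_e)p-n_e(b)$ is nonnegative at both limits. Taking $e=a'$ gives $w'(b-)\le w'(b+)$.

If the limits are equal, the mixture of $a$ and $a'$ with cost rate $b$ works. If they differ, take $p$ strictly between them. Then $w(s)-ps$ has a local minimum at $b$, so $\ell_e(p)\le0$ for some $e$ by Lemma 2.2(b). This forces $\ell_e\equiv0$. Thus $c_e=b$ and $n_e(b)=0$, and we use $e$.

The resulting rule and $W$ form a $0$-certificate. Lemma 2.3, (1) and (2) prove (a).

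To finish (b), split $[\underline c,\bar c]$ at the breakpoints and at the isolated zeros of $w''$. There are finitely many, since $w''$ is a Frobenius function at each end of each interval. On the $i$th closed piece, $w$ is concave or has $w''>0$ in the interior. Therefore $m_i(\alpha)=\min_s\{\alpha s+w(s)\}$, taken over this piece, has at most three analytic parts. Each difference $m_i-m_k$ is monotone, because its derivative is almost everywhere the difference of the minimizers. Hence each $m_i$ equals $\mathcal V(x,\cdot)=\min_km_k$ on a possibly empty interval. ∎

## 4. COMPUTATION: THRESHOLD CHARACTERIZATION

In this section the jump rates and cost rates are rational, and Assumption A holds. We show that optimal thresholds are coordinates of a nonsingular zero of a finite analytic system. No nondegeneracy of the switches is assumed.

Add finitely many breakpoints so that no interval has cost rates at both ends, and so that each slack of $W$ is either zero or positive throughout each $I_j$. Call a breakpoint *free* if it is not a cost rate.

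On each bounded $I_j$, write $W=Y_j(s)\xi_j$, where $Y_j$ is a fundamental matrix for $\sigma_j$. If an end of $I_j$ is a cost rate, take the Frobenius basis at that end. Its exponents and series coefficients are rational, since the system has coefficients in $\mathbb Q(s)$ and $B(0)$ has rational eigenvalues. Otherwise, normalize $Y_j$ to be the identity at a rational point of $I_j$.

Each $Y_j$ continues analytically past the free ends of $I_j$. On a fixed compact interval of its domain, it can be evaluated to $n$ bits by summing $O(n)$ terms of a fixed number of power series. This takes polynomial time with an absolute exponent; see [16] for faster methods.

Let $\theta^*$ be the vector consisting of the free breakpoints, all $\xi_j$, and $v$. For $\theta$ near $\theta^*$, the same formulas define a function $U_\theta$. The same actions define a threshold rule, with the mixture weights adjusted to the moved breakpoints.

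Let $\mathcal R$ be the $\mathbb Q$-algebra of functions of $\theta$ generated by:

- the coordinates of $\theta$;
- the functions $1/(b-c)$, for free breakpoints $b$ and cost rates $c$;
- the entries of $Y_j(b)$, for free ends $b$ of $I_j$.

Its elements are analytic on a common neighborhood of $\theta^*$ and can be evaluated in polynomial time. By the differential equations for $Y_j$, it is closed under partial derivatives. The next lemma uses a desingularization argument of Wilkie [17].

**LEMMA 4.1.** *There is an analytic manifold $V\ni\theta^*$ on which every element of $\mathcal R$ that vanishes at $\theta^*$ is identically zero. Arbitrarily close to $\theta^*$, it contains nonsingular zeros of square systems of equations from $\mathcal R$.*

*Proof.* Choose $\phi_1,\dots,\phi_r\in\mathcal R$ that vanish at $\theta^*$ and have independent gradients there, with $r$ maximal. Reorder the coordinates so that their Jacobian determinant $\Delta$ with respect to $\theta_1,\dots,\theta_r$ is nonzero at $\theta^*$. Let $V$ be their local zero set, written as a graph over a ball in the other coordinates.

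For $k>r$, let $D_k\phi\in\mathcal R$ be the Jacobian determinant of $(\phi_1,\dots,\phi_r,\phi)$ with respect to $(\theta_1,\dots,\theta_r,\theta_k)$. On $V$ it equals $\Delta\,\partial(\phi|_V)/\partial\theta_k$. By maximality, $\phi(\theta^*)=0$ implies $D_k\phi(\theta^*)=0$. Iterating, we see that $\phi|_V$ vanishes to infinite order, and therefore identically. Finally, fix the coordinates $\theta_k$, $k>r$, at nearby rational values. ∎

**LEMMA 4.2.** *For $\theta\in V$ close enough to $\theta^*$, the function $U_\theta$ and its rule form a $0$-certificate. Hence $U_\theta=W$, and the rule is optimal.*

*Proof.* Consider the series of $U_\theta$ and of its slacks at the point where $Y_j$ was normalized. Their coefficients are rational linear forms in $\xi_j$. Those that vanish at $\theta^*$ vanish on $V$. Thus identically zero slacks stay zero. Also, no term with an unbounded derivative appears in $U_\theta$ at a cost rate, because none appears in $W$.

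Continuity at the breakpoints and the equalities $G_\mu U_\theta=0$ at the rest points are equations from $\mathcal R$. At a cost rate they involve the constant terms of the series. They hold at $\theta^*$, so they hold on $V$. Therefore $U_\theta$ is Lipschitz, and (C2) and (C3) hold.

It remains to check that positive slacks stay positive. On the unbounded intervals they are constants that depend continuously on $\theta$. On a bounded interval we examine the ends.

At a free end $b$, let $m$ be the order of the slack's first nonzero derivative. Its lower derivatives at $b$ belong to $\mathcal R$, so they vanish on $V$. The $m$th derivative keeps its sign. By Taylor's formula, the slack is positive on a one-sided neighborhood of the moved end, of size independent of $\theta$.

At a cost rate, the terms preceding the leading term vanish on $V$, and the leading coefficient keeps its sign. The remainder is uniformly of smaller order, since it is linear in $\xi_j$. On the compact part of the interval that remains, positivity follows by continuity. This proves (C1), and Lemma 2.3 completes the proof. ∎

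Fix a nonsingular zero $\theta$ of a system $\Phi=0$ from Lemma 4.1 to which Lemma 4.2 applies. Fix a rational matrix $L$ close to the inverse Jacobian of $\Phi$ at $\theta$, and a rational point close to $\theta$. Subroutine 1 is a program that contains this finite information about the MDP.

**Subroutine 1: Construction of a Certificate**

Input: an integer $k$. Put $\delta=2^{-k}/K$, where $K$ is a large constant depending on the MDP.

1. Compute $\theta$ to a sufficient, polynomial number of bits by iterating $u\mapsto u-L\Phi(u)$ from the stored point. Round the free breakpoints to rational numbers within $\delta$.
2. On each bounded interval, approximate $Y_j'\xi_j$ uniformly within $\delta$ by a rational piecewise polynomial. Add its subdivision points to the breakpoints, keeping the actions unchanged.
3. Integrate from $\bar c$ to obtain a continuous $U$ that vanishes for $s\ge\bar c$ and has slope $-1$ for $s<\underline c$. Output $U$ and the rule.

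The iteration in Step 1 is a contraction, so each pass gains a fixed number of bits. In Step 2, a fixed number of Taylor polynomials of degree $O(k)$ suffices away from the cost rates. At distance $h$ from a cost rate, $Y_j'\xi_j$ is a bounded Frobenius function, so it is a constant plus $O(h^\gamma)$ for some $\gamma>0$. We use that constant for $h$ up to order $\delta^{1/\gamma}$. Beyond that we use $O(k)$ geometrically growing intervals, with Taylor polynomials of degree $O(k)$.

All errors in (C1)–(C3) are $O(\delta)$. Thus Subroutine 1 produces a rational piecewise polynomial $2^{-k}$-certificate in polynomial time, with an absolute exponent.

Such a certificate can also be checked in polynomial time, since checking requires only rational arithmetic and sign tests for univariate polynomials on intervals. Levin's universal search [9] therefore removes the need to know the information stored in Subroutine 1.

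**Algorithm 1: Infinite-Horizon CVaR Optimization**

Input: a rational MDP, a state $x$, a rational $\alpha\in(0,1]$ of bit length $m$, and an integer $n$.

1. Put $k=n+m+2$. Run all programs on input $k$ in parallel, each followed by the certificate check. Give the $i$th program a fraction $2^{-i}$ of the time. Stop at the first valid $2^{-k}$-certificate, and let $U$ be its function.
2. By root isolation, find a rational $s$ that minimizes $\alpha s+U(x,s)$ on $[\underline c,\bar c]$ to within $2^{-k}$.
3. Output the rule, the initial budget $s$, and the number $s+U(x,s)/\alpha$.

**THEOREM 4.3.** *There is an absolute constant $\kappa$ such that, for every rational MDP satisfying Assumption A, the following statements hold with a constant $C$ depending only on the MDP.*

*(a) Some exactly optimal rule as in Theorem 2.1 has breakpoints that can be computed to $n$ bits in time $Cn^\kappa$, by a program depending on the MDP.*

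*(b) Algorithm 1 stops within time $C(n+m)^\kappa$. It returns the optimal CVaR to within $2^{-n}$ and a $2^{-n}$-optimal policy.*

*Proof.* Part (a) follows from Lemma 4.2 and Step 1 of Subroutine 1. For (b), Subroutine 1 is among the programs that are run, and its index depends only on the MDP. This gives the time bound. By Lemma 2.3, (1) and (2), both output errors are at most $3\cdot2^{-k}/\alpha<2^{-n}$. ∎

## 5. EXAMPLES: INFINITE SWITCHING AND MIXING

Without Assumption A, Lemma 3.4 still confines any accumulation of breakpoints to the cost rates $s$ for which $\Gamma(s)$ has a cycle. The first example shows that accumulation does occur, as in Fuller's phenomenon [6]. We write $u_c$ for an absorbing state with cost rate $c$, so that $W(u_c,s)=(c-s)^+$.

**Example 5.1: Assumption A cannot be dropped from Theorem 2.1.** States $0,1,2$ have cost rate $0$ and one action each. State $i$ jumps at rate 1 to $i+1$ modulo 3. It also jumps at rate 1 to $u_1$ if $i=0$, and to $u_0$ otherwise. For $0<s<1$, the functions $W_i=W(i,\cdot)$ satisfy
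$$sW_i'=3W_i-W_{i+1}-\mathbf 1\{i=0\}(1-s),\qquad W_i(1)=0.$$
A particular solution is $(9,1,3)/26-s(4,1,2)/7$. The homogeneous exponents are $2$, with eigenvector $(1,1,1)$, and $(7\pm\sqrt{-3})/2$. Hence
$$W_2-W_1=\tfrac1{13}-\tfrac s7+Ks^{7/2}\cos\big(\tfrac{\sqrt3}2\log s+\varphi\big),$$
and the value at $s=1$ shows that $K\ne0$.

The initial state has cost rate 1 and two actions. Action $a$ jumps to state 2 at rate 1 and to $u_0$ at rate $1/7$. Action $e$ jumps to state 1 at rate 1 and to $u_{7/13}$ at rate $1/7$. On $(0,7/13)$, the difference $g_a-g_e$ is exactly the oscillating term above.

Let $\alpha\in(0,1)$. Since $0<Z<1$ almost surely, an optimal policy has a minimizer $s\in(0,1)$ in (1), and it must attain $W$ at that budget. Until the first jump, the budget equals $1-(1-s)e^t$, which reaches $0$ in finite time. The two actions have the same cost rate and total jump rate. By (3), the policy must use the one with the smaller $g$ at almost every time. It therefore switches infinitely often in finite time, with positive probability.

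**Example 5.2: a nonrandomized optimal policy need not exist.** At the initial state, action $a$ has cost rate $0$ and jumps to $u_{3/2}$ at rate $1/2$. Action $e$ has cost rate 1 and jumps to $u_0$ at rate $1/2$. Assumption A holds. Before the jump, the weight of $e$ is $s_t-\dot s_t$. Let $\Psi'=g_e-g_a$. Integration by parts, as for most rapid approach paths [14], gives
$$E(Z-s)^+=\Psi(s)+\int_0^\infty e^{-3t/2}N(s_t)\,dt,\qquad N=g_a+s\Psi'-\tfrac32\Psi .$$
The derivative $N'$ equals $-1/8$ for $s<0$, equals $(2s-1)/8$ for $0<s<3/2$, and vanishes for $s>3/2$. Thus, from any $s\in(0,1)$, the only optimal budget path goes to $1/2$ as fast as possible and rests there. Resting requires equal weights on the two actions.

Take $\alpha=1/2$. The constant equal mixture has $E(Z-1/2)^+=1/6$, so the optimal CVaR is at most $5/6$. Also $Z>0$ almost surely under every policy. An optimal policy therefore has a minimizer $s\in(0,5/6]$ in (1), and it must mix.
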